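# Online learning of interacting fermionic states in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning of quantum states achieves regret $O(\sqrt{nT})$ over $T$ rounds, but the general algorithms take time exponential in the system size $n$. We show that, for the few-body measurements of quantum chemistry, a polynomial-time learner can compete with every state.

Fix $k\ge2$. Suppose each effect is a combination, of bounded $\ell_1$ weight, of products of $2k$ Majorana operators, in orbital bases that may change every round. We give a classical polynomial-time learner with expected regret $\widetilde O(\sqrt{n^{k/2}T})$ for convex Lipschitz losses. It predicts the outcome probability of each effect it is shown, and does not output a state. For two-body effects this is the minimax rate up to logarithms. For $k\ge3$, the exponent $k/2$ is optimal among classical polynomial-time learners under the noisy $k$-XOR hypothesis.

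The proof rests on a substitute for Wick's theorem that holds in every state: up to logarithmic factors, a $2k$-point Majorana correlator factorizes as cheaply as a $k$-point correlator of classical spins.

## 1 Introduction

In online learning of quantum states, a learner predicts the outcomes of adversarially chosen measurements and is compared with the best state in hindsight. Aaronson, Chen, Hazan, Kale and Nayak [ACH+18] proved that regret $O(\sqrt{nT})$ is achievable on $n$ qubits. Their algorithms store a $2^n\times2^n$ matrix, and they asked in which cases polynomial time is enough.

Bansal and Liu [BL26] studied what can be gained from structure in the measurements. They showed that effects of low rank have smaller minimax regret, while effects with few Pauli terms need not. Their learners also operate on full density matrices. This leaves open a different benefit of the second kind of structure: it might reduce the running time.

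**Few-body fermionic measurements.** The basic observables of quantum chemistry and materials science are the entries of the $k$-particle reduced density matrix. The case $k=2$ determines the energy of an electronic system. Experiments often rotate the orbitals and then read a few occupation numbers. Such effects have short descriptions, but they have exponentially large rank and can have Pauli weight of order $n$.

The states of interest are interacting, so Wick's theorem does not apply to them. Even deciding whether two-body data come from a state is QMA-hard (see [HO22, §1.3]). We ask:

> *How small can the regret of a polynomial-time learner be, when the measurements are few-body and the competing state is arbitrary?*

### 1.1 Directions and contributions

Formal statements are in Section 2. From here on, $n$ is the number of Majorana operators and $k$ is fixed.

*For $k$-body effects of bounded weight, regret $\widetilde O(\sqrt{n^{k/2}T})$ is achievable in polynomial time.*

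Gradient descent gives $O(\sqrt{n^kT})$, so the number of rounds needed for a given accuracy falls from about $n^k$ to about $n^{k/2}$. For $k=2$ it is nearly linear, although there are $\Theta(n^4)$ independent observables. In that case even a learner with unlimited time can save only logarithmic factors.

*For $k\ge3$, the exponent cannot be improved in classical polynomial time unless the noisy $k$-XOR hypothesis fails.*

The hard instances use only commuting occupation numbers. Thus, under this hypothesis, noncommutativity, interactions and changes of basis do not affect the exponent.

*The upper bound follows from a factorization of the correlations of an arbitrary fermionic state.*

Its source is a low-rank phenomenon. The effects have large rank, but all the relevant correlators of a pure state are determined inside a subspace of polynomial dimension. We prove an inequality for odd Majorana polynomials whose loss is only polylogarithmic in that dimension.

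## 2 Technical results

### 2.1 Background: online learning from few-body effects

Let $n\ge2$ be even, and let $\gamma_1,\dots,\gamma_n$ be anticommuting Hermitian unitaries on $\mathcal H=\mathbb C^{2^{n/2}}$. For $v\in\mathbb R^n$ put $\gamma(v)=\sum_av_a\gamma_a$. A **$k$-body monomial** is a Hermitian operator
$$O=\zeta\,\gamma(v_1)\cdots\gamma(v_{2k}),\qquad |\zeta|=1,\quad \|v_1\|=\dots=\|v_{2k}\|=1 .$$
Vectors may repeat, so lower even degrees are included.

A **$k$-body effect of weight $\lambda$** is an operator $0\preceq E\preceq\mathbb 1$ given as an explicit sum
$$E=c_0\mathbb 1+\sum_{i\ge1}c_iO_i,\qquad c_i\in\mathbb R,\quad \sum_{i\ge1}|c_i|\le\lambda,$$
of $k$-body monomials $O_i$. The projector onto an occupation pattern of $k$ orbitals, in any basis, has weight $1$. An even effect of degree at most $2k$ with $\kappa$ nonzero Majorana coefficients has weight $\sqrt\kappa$, by Parseval's identity.

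In round $t\in[T]$, an adaptive adversary reveals an effect $E_t$, and the learner predicts $\hat p_t\in[0,1]$. The adversary then reveals a convex $L$-Lipschitz loss $\ell_t$, together with a subgradient at $\hat p_t$ lying in $[-L,L]$. The regret is
$$R_T=\sum_t\ell_t(\hat p_t)-\min_\rho\sum_t\ell_t(\operatorname{tr}E_t\rho),$$
where $\rho$ ranges over all states on $\mathcal H$.

The learner is not required to commit to a state. Some such relaxation is needed: an efficient learner that committed to a state, evaluated its two-body expectations, and had regret $\mathrm{poly}(n)\sqrt T$ could compute the value of Max-Cut from randomly presented edges.

**Related works.** In any state, the squared expectations of the standard degree-$2k$ monomials sum to $O_k(n^k)$ [HO22, Lin24, ACKK24]. Online gradient descent on the vector of expectations therefore has regret $O(L\lambda\sqrt{n^kT})$. This is the best earlier polynomial-time guarantee we know for arbitrary states.

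Hastings and O'Donnell [HO22] efficiently certified the energy of the random quartic SYK model up to a constant factor. We borrow their idea of removing one Majorana operator and exploiting anticommutation of the odd remainder. Kocurek and Nirkhe [KN25] gave certificates for semirandom local Pauli Hamiltonians.

Hazan, Kale and Shalev-Shwartz [HKS12] showed how matrix factorizations yield efficient online prediction; see also [Chr14]. We use the matrix potential of Foster, Rakhlin and Sridharan [FRS18]. Our treatment of odd $k$ adapts the Cauchy–Schwarz method for odd-arity XOR [AOW15, BM16, AGK21].

### 2.2 Results

The symbol $C_k$ denotes a constant depending only on $k$, and $\widetilde O$ hides such constants and polylogarithmic factors.

**Theorem 2.1 (Polynomial-time regret for few-body effects).** Fix $k\ge2$. For $k$-body effects of weight $\lambda$ and convex $L$-Lipschitz losses, there is a classical learner with
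$$\mathbb E R_T\le C_k\,L\lambda\sqrt{n^{k/2}\,T}\;\ln^{2k+1}(nT).$$
Its running time is polynomial in $n$, $T$ and the number of listed terms. If every effect lists a single monomial, the learner is deterministic.

The proof is in Section 5. For the converse we use a standard assumption, also known as sparse LPN [Ale03, FPV15].

**Noisy $k$-XOR hypothesis.** Let a sample be a pair $(S,\beta)$, with $S$ a uniform $k$-subset of $[N]$. In the null case, $\beta$ is a uniform sign. In the planted case, $\beta=\prod_{i\in S}\xi_i$ for a hidden uniform $\xi\in\{\pm1\}^N$, flipped with probability $1/10$. For every $\delta>0$, no randomized polynomial-time algorithm distinguishes the two cases with constant advantage from $\lceil N^{k/2-\delta}\rceil$ samples.

**Proposition 2.2 (Optimality).** Let $L=1$ and $\lambda=1/2$.

1. For $T\ge n$, every learner has expected regret $\Omega(\sqrt{nT})$ on some sequence.
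2. Let $k\ge3$ and assume the noisy $k$-XOR hypothesis. Fix $\delta>0$ and a rational $c\ge k/2$, and let $T=\lceil n^c\rceil$. No classical polynomial-time learner guarantees expected regret $O(\sqrt{n^{k/2-\delta}T})$.

| Effects | Unlimited time | Gradient descent | Theorem 2.1 |
|---|---|---|---|
| Two-body | $\Theta(\sqrt{nT})$ | $O(n\sqrt T)$ | $\widetilde O(\sqrt{nT})$ |
| $k$-body, $k\ge3$ | $\Theta(\sqrt{nT})$ | $O(\sqrt{n^kT})$ | $\widetilde O(\sqrt{n^{k/2}T})$ |

*Table 1. Regret for constant $L$ and $\lambda$, with $T\ge n$.*

To state the factorization, write $v_P=\bigotimes_{i\in P}v_i$ for a set $P$ of positions. Let $e_f$, for $f\in[n]^m$, be the standard basis of $(\mathbb R^n)^{\otimes m}$.

A linear map $U$ from $(\mathbb R^n)^{\otimes m}$ to operators between two Hilbert spaces has **level $p$** if
$$\|U(v_1\otimes\dots\otimes v_m)\|\le1\ \text{ for all unit }v_i,\qquad \sum_{f\in[n]^m}U(e_f)^*U(e_f)\preceq n^p\,\mathbb 1. \tag{1}$$
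This includes vector-valued maps, with vectors viewed as operators on $\mathbb C$.

**Theorem 2.3 (Factorization of fermionic correlations).** Let $\psi\in\mathcal H$ be any unit vector, and let $p,p'\ge0$ be integers with $p+p'=k$. There are finitely many sets $P_\sigma\subseteq[2k]$, scalars $\mu_\sigma$, and vector-valued maps $u_\sigma$ of level $p$ and $w_\sigma$ of level $p'$, such that for all $v_1,\dots,v_{2k}$,
$$\langle\psi,\gamma(v_1)\cdots\gamma(v_{2k})\psi\rangle=\sum_\sigma\mu_\sigma\big\langle u_\sigma(v_{P_\sigma}),\,w_\sigma(v_{P_\sigma^c})\big\rangle,\qquad \sum_\sigma|\mu_\sigma|\le C_k\ln^{2k}n .$$

Cutting the product in two gives such an identity with $p+p'=2k$. The theorem halves the total level. For Gaussian states this follows from Wick's theorem, because each contracted pair has level one.

Two consequences may be of independent interest. Both are proved in Section 5.4.

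**Corollary 2.4 (Learning from single outcomes).** Let $\rho$ be any state and $\mathcal D$ any distribution on $k$-body effects of weight $1$ with polynomially many terms, where $k\ge2$. Suppose we receive $\widetilde O(n^{k/2}/\varepsilon^2)$ independent effects from $\mathcal D$, each with one measurement outcome on $\rho$. In polynomial time we can construct a predictor $\hat p$ with
$$\mathbb E\,(\hat p(E)-\operatorname{tr}E\rho)^2\le\varepsilon .$$
The expectation is over the training and a fresh $E\sim\mathcal D$.

**Corollary 2.5 (Semirandom Hamiltonians).** Let $O_1,\dots,O_T$ be arbitrary $k$-body monomials, where $k\ge2$. A deterministic polynomial-time algorithm outputs, for all signs $g_t$, an upper bound on $\|\sum_tg_tO_t\|$. For uniformly random signs, its expected output is $\widetilde O(\sqrt{n^{k/2}T})$.

## 3 Preliminaries and notation

All Hilbert spaces are finite-dimensional. Inner products are linear in the second argument. Identity operators on auxiliary tensor factors are suppressed. The *mass* of a linear combination is the sum of the absolute values of its coefficients.

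### 3.1 Majorana polynomials and levels

Write $\gamma(v_P)$ for the product of the $\gamma(v_i)$, $i\in P$, in increasing order. For $S\subseteq[n]$, write $\gamma_S$ for the increasing product of the $\gamma_a$, $a\in S$. The $\gamma_S$ form a basis of the operators on $\mathcal H$. An operator is even or odd if all its monomials have that parity.

The following facts are immediate from (1).

- The map $v\mapsto\gamma(v)$ has level $1$, and a fixed contraction has level $0$.
- For $p=0$, the second condition in (1) implies the first, by Cauchy–Schwarz.
- If $U,V$ have levels $p,p'$, then $x\otimes y\mapsto U(x)V(y)$ has level $p+p'$.
- A map of level $p$ has every larger level, and permuting its arguments preserves the level.

For $X$ of parity $|X|$, define
$$\partial_aX=\tfrac12\big(\gamma_aX-(-1)^{|X|}X\gamma_a\big).$$
Then $\partial_a\gamma_S$ equals $\gamma_a\gamma_S$ if $a\in S$, and $0$ otherwise. Also
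$$\partial_a(XY)=(\partial_aX)Y+(-1)^{|X|}X\,\partial_aY,\qquad \partial_a(X^*)=-(-1)^{|X|}(\partial_aX)^*.$$
For $f\in[n]^j$ let $\partial_f=\partial_{f_1}\cdots\partial_{f_j}$. Derivatives act entrywise on matrices of operators.

Since $\partial_a\gamma(v)=v_a\mathbb 1$, the Leibniz rule gives
$$\partial_f\gamma(v_{[q]})=\sum_\pi\pm\,(v_{\pi(1)}\otimes\dots\otimes v_{\pi(j)})_f\ \gamma(v_{[q]\setminus\operatorname{im}\pi}).$$
Here $\pi$ ranges over injections $[j]\to[q]$, and the sign depends only on $\pi$. Group the injections by their image. If $\sum_fA_f^*A_f\preceq\mathbb 1$, we obtain maps $A_I$ of level $0$ with
$$\begin{aligned}\sum_fA_f^*\,\partial_f\gamma(v_{[q]})&=j!\sum_{|I|=j}A_I(v_I)^*\gamma(v_{I^c}),\\ \sum_f\partial_f\gamma(v_{[q]})\,A_f&=j!\sum_{|I|=j}\gamma(v_{I^c})A_I(v_I).\end{aligned}\tag{2}$$

### 3.2 Tools from matrix analysis

**Fact 3.1 (Smith's lemma and Wittstock's theorem; [Pau02, Theorems 8.2, 8.4 and Proposition 8.11]).** Let $\mathcal F$ be a linear space of operators $\mathcal H_1\to\mathcal H_2$. Let $\Phi$ map $\mathcal F$ linearly to operators on an $N$-dimensional space $\mathcal V$. Suppose $\|(\Phi\otimes\mathrm{id})X\|\le c\|X\|$ for every $N\times N$ matrix $X$ with entries in $\mathcal F$. Then there are a space $\mathcal K'$ and contractions $A:\mathcal V\to\mathcal H_2\otimes\mathcal K'$ and $B:\mathcal V\to\mathcal H_1\otimes\mathcal K'$ with $\Phi(X)=cA^*XB$ for all $X\in\mathcal F$.

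**Fact 3.2 ([Tro12, Corollary 3.3]).** For a fixed Hermitian $M$ and a bounded random Hermitian $X$,
$$\mathbb E\operatorname{tr}e^{M+X}\le\operatorname{tr}\exp(M+\ln\mathbb Ee^X).$$

**Fact 3.3 (Matrix Azuma; [Tro12, Theorem 7.1]).** A sum of $T$ Hermitian $d\times d$ martingale differences, each of norm at most $2$, has expected norm $O(\sqrt{T\ln 2d})$.

We also use that $M\mapsto\ln\operatorname{tr}e^M$ is convex and monotone.

## 4 Factorization of fermionic correlations

### 4.1 Odd polynomials with small matrix coefficients

The first lemma is a general form of the anticommutation argument in [HO22].

**Lemma 4.1.** For every odd $W$ and every $\varphi\in\mathcal H$,
$$\|W\varphi\|^2\le\sum_{j\text{ odd}}\frac{2^j}{j!}\sum_{f\in[n]^j}\|(\partial_fW)\varphi\|^2 .$$

*Proof.* Write $W=\sum_Sw_S\gamma_S$, and put $W_F=\sum_{S\supseteq F}w_S\gamma_S$. For odd $|S|$ and $|S'|$,
$$\gamma_{S'}\gamma_S^*=-(-1)^{|S\cap S'|}\gamma_S^*\gamma_{S'},\qquad (-1)^{|S\cap S'|}=\sum_{F\subseteq S\cap S'}(-2)^{|F|}.$$
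Hence
$$W^*W+WW^*=-\sum_{F\ne\emptyset}(-2)^{|F|}W_F^*W_F\preceq\sum_{|F|\text{ odd}}2^{|F|}W_F^*W_F.$$
Drop $WW^*$. For each of the $j!$ orderings $f$ of a $j$-set $F$, the operator $\partial_fW$ is a unitary times $W_F$. ∎

Now let $D$ be an $N\times N$ matrix with odd entries. Let $\operatorname{col}_jD$ and $\operatorname{row}_jD$ be the block column and block row formed by the $\partial_fD$, $f\in[n]^j$.

Applying Lemma 4.1 to each entry loses a power of $N$. The next lemma reduces this loss to logarithms. In degree one it has the form of the noncommutative Khintchine inequality [LP91], but it is deterministic, and the dimension of $\mathcal H$ does not appear.

**Lemma 4.2.** Let $m=\lfloor\log_2N\rfloor+2$ and $K=8m$. Then
$$\|D\|\le4\max_{j\ge1}K^j\max\{\|\operatorname{col}_jD\|,\|\operatorname{row}_jD\|\}.$$

*Proof.* Replace $D$ by $\begin{pmatrix}0&D\\D^*&0\end{pmatrix}$. This matrix is Hermitian, has the same norm, and has size $N'=2N<2^m$. Its $j$th column norm is the larger of the two norms in the statement. So it suffices to derive a contradiction from
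$$\|D\|=1,\qquad \|\operatorname{col}_jD\|\le K^{-j}/4\quad(j\ge1).$$

Fix a unit vector $\varphi\in\mathcal H$. A *type* is a sequence $\mathbf j=(j_1,\dots,j_l)$ of nonnegative integers with $0\le l\le m$. Put $|\mathbf j|=\sum_ij_i$, and define
$$\nu(\mathbf j)^2=\sum_{f^1\in[n]^{j_1},\dots,f^l\in[n]^{j_l}}\ \sum_{y\in[N']}\big\|(\partial_{f^1}D)\cdots(\partial_{f^l}D)(\varphi\otimes e_y)\big\|^2,$$
$$\Psi(\mathbf j)=2^lK^{|\mathbf j|}\nu(\mathbf j).$$
Only finitely many values of $\Psi$ are nonzero. Let $\Psi_*$ be the largest. We show that every nonempty type has $\Psi(\mathbf j)\le\Psi_*/2$.

*Suppose $l+|\mathbf j|$ is odd.* Every entry of every product in $\nu(\mathbf j)$ is then odd, so Lemma 4.1 applies to it. By the Leibniz rule, a derivative of order $i$ of the product is a signed sum of $l^i$ products, one for each assignment of derivatives to factors. For a fixed assignment, summing the squared norms over all indices gives exactly $\nu(\mathbf j+\mathbf i)^2$, where $\mathbf i$ counts the derivatives assigned to each factor. The triangle inequality yields
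$$\nu(\mathbf j)^2\le\sum_{i\text{ odd}}\frac{2^i}{i!}\,m^{2i}\max_{|\mathbf i|=i}\nu(\mathbf j+\mathbf i)^2 .$$
Therefore $\Psi(\mathbf j)^2\le\sinh(2m^2/K^2)\,\Psi_*^2$, and so $\Psi(\mathbf j)\le\Psi_*/4$.

*Suppose $l+|\mathbf j|$ is even and $l\ge1$.* Let $\mathbf j'=(j_2,\dots,j_l)$ and $\operatorname{col}_0D=D$. Removing the first factor gives
$$\Psi(\mathbf j)\le2K^{j_1}\|\operatorname{col}_{j_1}D\|\,\Psi(\mathbf j').$$
If $j_1\ge1$, this is at most $\Psi_*/2$ by assumption. If $j_1=0$, then $\mathbf j'$ falls under the odd case, and $\Psi(\mathbf j)\le2\Psi(\mathbf j')\le\Psi_*/2$.

The maximum is thus attained at the empty type, so $\Psi_*=\sqrt{N'}$. The type consisting of $m$ zeros now gives
$$\|D^m(\varphi\otimes e_y)\|\le2^{-m}\sqrt{N'}$$
for every unit $\varphi$ and every $y$. By Cauchy–Schwarz, $\|D^m\|\le2^{-m}N'<1$. This is impossible for a Hermitian $D$ of norm one. ∎

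### 4.2 Splitting products on a small subspace

We use Lemma 4.2 in dual form. It says that an odd product can be shortened without raising any level.

**Lemma 4.3.** Let $q$ be odd, and let $\mathcal V\subseteq\mathcal H\otimes\mathcal K$ have dimension $N$. As a function of $u,w\in\mathcal V$ and $v_1,\dots,v_q$, the quantity $\langle u,\gamma(v_{[q]})w\rangle$ is a linear combination of at most $2^{q+1}$ terms
$$\langle A(v_I)u,\ \gamma(v_{I^c})Bw\rangle\qquad\text{or}\qquad\langle Bu,\ \gamma(v_{I^c})A(v_I)w\rangle .$$
In each term $I\ne\emptyset$, the map $A$ has level $0$, and $B$ is a contraction. Both act from $\mathcal V$ into some $\mathcal H\otimes\mathcal K'$. The coefficient has absolute value at most $C_q(\ln 2N)^{|I|}$.

*Proof.* For odd $W$ of degree at most $q$, put
$$\iota(W)=\bigoplus_{j=1}^qK^j(\operatorname{col}_jW\oplus\operatorname{row}_jW).$$
This map is injective by Lemma 4.1. Let $\Phi(\iota(W))$ be the compression of $W\otimes\mathbb 1_{\mathcal K}$ to $\mathcal V$. By Lemma 4.2, Fact 3.1 applies with $c=4$. Writing its conclusion block by block gives
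$$\langle u,Ww\rangle=4\sum_{j=1}^qK^j\sum_{f\in[n]^j}\Big(\langle A_fu,(\partial_fW)B_jw\rangle+\langle B'_ju,(\partial_fW)A'_fw\rangle\Big).$$
Here $B_j,B_j'$ are contractions, and both $\sum_fA_f^*A_f$ and $\sum_fA_f'^*A'_f$ are at most $\mathbb 1$. Take $W=\gamma(v_{[q]})$ and apply (2). ∎

**Proposition 4.4.** Let $p,p',q\ge0$ be integers with $q\le2(p+p')+1$. Let $\mathcal V\subseteq\mathcal H\otimes\mathcal K$ have dimension at most $n^c$. Then, as a function of $u,w\in\mathcal V$ and $v_1,\dots,v_q$, the quantity $\langle u,\gamma(v_{[q]})w\rangle$ is a combination, of mass at most $C_{q,c}\ln^qn$, of terms
$$\langle U(v_P)u,\ V(v_{P^c})w\rangle,$$
where $U$ has level $p$ and $V$ has level $p'$.

*Proof.* We use induction on $q$, for all $c$ at once. The case $q=0$ is trivial.

If $q>0$ is even, then $p+p'\ge q/2\ge1$. When $p\ge1$, write the quantity as $\langle\gamma(v_1)u,\gamma(v_{\{2,\dots,q\}})w\rangle$. Apply the induction hypothesis with levels $(p-1,p')$ to the span of $\mathcal V$ and all $\gamma_a\mathcal V$. When $p=0$, absorb $\gamma(v_q)$ into $w$ instead, and use levels $(0,p'-1)$.

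If $q$ is odd, apply Lemma 4.3. For each resulting term, apply the induction hypothesis with levels $(p,p')$ to the span of $B\mathcal V$ and all $A(e_f)\mathcal V$. Composition with $A$ or $B$ does not raise the level. The term contributes mass $O(\ln^{|I|}n\cdot\ln^{q-|I|}n)$.

In both cases the dimension grows by a factor of at most $n^q+1$. ∎

Theorem 2.3 is the case $q=2k$ and $\mathcal V=\mathbb C\psi$.

## 5 Polynomial-time regret for few-body effects

We first solve a linear game. In round $t$, a monomial $O_t=\zeta_t\gamma(v_{t,[2k]})$ is revealed. The learner answers $y_t\in\mathbb R$, and then sees a gain $g_t\in[-1,1]$. Put
$$R_0=\sqrt{n^{k/2}T},\qquad h_t=g_t\zeta_t .$$

**Proposition 5.1.** For fixed $k\ge2$, a deterministic polynomial-time strategy guarantees
$$\Big\|\sum_tg_tO_t\Big\|\le\sum_tg_ty_t+C_kR_0\ln^{2k+1}(nT).$$

If $T\le n^{k/2}$, the answer $y_t=0$ suffices. We assume $T>n^{k/2}$ while proving the proposition.

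### 5.1 The matrix potential

The following lemma is the potential method of [FRS18], with the variance evaluated on the comparator.

**Lemma 5.2.** Fix $\eta>0$. Suppose a $d_1\times d_2$ matrix $A_t$ is known before $g_t$, and let $d=d_1+d_2+1$. One can compute $z_t$, also before $g_t$, such that
$$\omega:=\ln d+\sum_tg_tz_t\ge0$$
and the following holds. If $\mathbf u\in\mathbb C^{d_1}\otimes\mathcal K$ and $\mathbf w\in\mathbb C^{d_2}\otimes\mathcal K$ satisfy
$$\|\mathbf u\|^2,\ \|\mathbf w\|^2\le a,\qquad \sum_t\|A_t\mathbf w\|^2,\ \sum_t\|A_t^*\mathbf u\|^2\le a',$$
then
$$\Big|\Big\langle\mathbf u,\sum_tg_tA_t\mathbf w\Big\rangle\Big|\le\frac{\omega a}{\eta}+\frac{\eta a'}2 .\tag{3}$$

*Proof.* Let $\Delta_t=\begin{pmatrix}0&A_t\\A_t^*&0\end{pmatrix}\oplus0$, and define
$$M_t=\sum_{s\le t}\big(\eta g_s\Delta_s-\tfrac12\eta^2\Delta_s^2\big),\qquad F_t(g)=\ln\operatorname{tr}\exp\big(M_{t-1}+\eta g\Delta_t-\tfrac12\eta^2\Delta_t^2\big).$$
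Set $z_t=\frac12(F_t(1)-F_t(-1))$.

Jensen's inequality, Fact 3.2 and $\ln\cosh x\le x^2/2$ give $\frac12(F_t(1)+F_t(-1))\le\ln\operatorname{tr}e^{M_{t-1}}$. By convexity of $F_t$,
$$\ln\operatorname{tr}e^{M_t}\le\ln\operatorname{tr}e^{M_{t-1}}+g_tz_t .$$
Hence $M_T\preceq\omega\mathbb 1$. The zero block shows that $\omega\ge0$. Evaluating on $(e^{i\theta}\mathbf u,\mathbf w,0)$, for the best phase $\theta$, proves (3). ∎

Call one instance of this procedure a *bettor*. We will specify a list of bettors and a number $\Lambda=\Lambda(k,n,T)$ such that
$$\Big\|\sum_tg_tO_t\Big\|\le\Lambda R_0\,\Omega,\qquad \Omega:=2+\sum_{\text{bettors}}\omega .\tag{4}$$

**Algorithm 1 (Learning from monomials).** In round $t$:

1. Receive $O_t$. Each bettor forms its matrix $A_t$ and computes its $z_t$.
2. Answer $y_t=\Lambda R_0\sum_{\text{bettors}}z_t$.
3. Receive $g_t$ and update every $M_t$.

For this algorithm, (4) reads
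$$\Big\|\sum_tg_tO_t\Big\|\le\sum_tg_ty_t+\Lambda R_0\Big(2+\sum_{\text{bettors}}\ln d\Big).\tag{5}$$

All matrices will have polynomial size and norm. Computing each $y_t$ within $1/T$ changes (5) by at most $1$, so polynomial precision is enough. The factorizations of Section 4 enter only the analysis.

To prove (4), fix a unit vector $\psi$ with $|\langle\psi,\sum_tg_tO_t\psi\rangle|=\|\sum_tg_tO_t\|$. For a vector-valued map $u$, write $\mathbf u=\sum_fe_f\otimes u(e_f)$. Then $x^\top\mathbf u=u(x)$, and level $p$ implies $\|\mathbf u\|^2\le n^p$.

### 5.2 Upper bound for even $k$

For each $P\subseteq[2k]$, use a bettor with
$$A_t=\zeta_t\,v_{t,P}\,v_{t,P^c}^\top,\qquad \eta=\sqrt{n^{k/2}/T}.$$
Apply Theorem 2.3 with $p=p'=k/2$. For one of its terms,
$$\sum_th_t\langle u(v_{t,P}),w(v_{t,P^c})\rangle=\Big\langle\mathbf u,\sum_tg_tA_t\mathbf w\Big\rangle .$$
We have $\|A_t\mathbf w\|=\|w(v_{t,P^c})\|\le1$, and likewise $\|A_t^*\mathbf u\|\le1$. So (3), with $a=n^{k/2}$ and $a'=T$, bounds this term by $R_0(\omega+\frac12)$.

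This proves (4) with $\Lambda=C_k\ln^{2k}n$. By (5), Proposition 5.1 holds for even $k$.

### 5.3 Upper bound for odd $k$

Write $k=2j+1$ with $j\ge1$, and put $r=2j+2$. We separate a factor of level $j$ by Cauchy–Schwarz and then factorize the square of what remains. Three lemmas prepare this.

**Lemma 5.3.** The correlator $\langle\psi,\gamma(v_{[2k]})\psi\rangle$ is a combination, of mass at most $C_k$, of terms $\langle u(v_S),\gamma(v_{S^c})\psi\rangle$. In each term, $u$ has level $j$, and $|S^c|$ is even and at most $r$.

*Proof.* Let $f$ range over tuples of odd length at most $n$. By Lemma 4.1, the linear map $((\partial_fW)\psi)_f\mapsto W\psi$, for odd $W$, is well defined and has norm at most $\sqrt2$. Extend it by zero on the orthogonal complement of its domain. This gives
$$W\psi=\sqrt2\sum_fA_f^*(\partial_fW)\psi,\qquad \sum_fA_f^*A_f\preceq\mathbb 1 .$$

Start with $u=\psi$, and repeat the following $j$ times on each term whose remaining product is nonempty. Move the first remaining factor into $u$, which raises the level by one. Then apply the displayed identity and (2) to the odd remainder. This removes an odd number of further factors without raising the level. The final product has even length at most $2k-2j=r$. ∎

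For an $r$-tuple $x$ of vectors, abbreviate $\gamma(x)=\gamma(x_{[r]})$.

**Lemma 5.4.** As a function of two $r$-tuples $x,y$, the quantity $\langle\gamma(x)\psi,\gamma(y)\psi\rangle$ is a combination, of mass at most $C_k\ln^{2r}n$, of terms of two kinds:

- **(I)** $\langle U(y_Q)u(x_P),\ V(y_{Q^c})w(x_{P^c})\rangle$, where $u,V$ have level $j$ and $U,w$ have level $1$.
- **(II)** $\sqrt n\,\langle x_P\otimes u(x_{P^c}),\ Z(y_Q\otimes w(y_{Q^c}))\rangle$, where $u,w$ have level $j$ and $Z$ is a contraction.

*Proof.* We track terms
$$\big\langle u(x_{P_1}\otimes y_{Q_1}),\ \gamma(x_{P_2})^*\gamma(y_{Q_2})\,w(x_{P_3}\otimes y_{Q_3})\big\rangle,\tag{6}$$
where $(P_1,P_2,P_3)$ and $(Q_1,Q_2,Q_3)$ partition $[r]$. We maintain three conditions, for some $0\le p\le j$:

- The map $\tilde u(\cdot)=\sum_fu(\cdot\otimes e_f)\otimes e_f$, with $f\in[n]^{|Q_1|}$, has level $p$.
- $|P_2|\le2(j-p)+1$.
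- $\|\mathbf w\|^2\le n$, and $w$ has level $1$ if $Q_2=[r]$.

*Initial terms.* Since $r$ is even,
$$\gamma(x_1)\gamma(y)=\gamma(y)\gamma(x_1)+2\sum_i(-1)^{i-1}\langle x_1,y_i\rangle\,\gamma(y_{[r]\setminus\{i\}}).$$
This expands our quantity into terms (6) with $u=\psi$, $p=0$ and $P_2=\{2,\dots,r\}$. The map $w$ is either $x_1\mapsto\gamma(x_1)\psi$ or $x_1\otimes y_i\mapsto\langle x_1,y_i\rangle\psi$. The conditions hold in both cases.

*Reduction.* Consider a term with $Q_2=[r]$ and $P_2\ne\emptyset$. If $|P_2|$ is even, then $p<j$. Move the leftmost factor into $u$ and increase $p$ by one.

If $|P_2|$ is odd, apply Lemma 4.3 to the whole middle product, on the span of the values of $u$ and $w$. One of these maps is composed with a contraction, and the other with a level-$0$ map $A$. If $A$ takes some of the $y$'s as arguments, stacking $A$ over a basis for those arguments again gives a level-$0$ map. So the conditions persist.

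Each step shortens the middle product. We therefore reach one of two final cases.

*Case $Q_2=[r]$ and $P_2=\emptyset$.* Apply Proposition 4.4 to $\gamma(y)$ with levels $(1,j)$. This gives terms of kind (I).

*Case $Q_2\ne[r]$.* Now $|Q_2|\le2j+1$. Put $\tilde w(\cdot)=n^{-1/2}\sum_fw(e_f\otimes\cdot)\otimes e_f$, with $f\in[n]^{|P_3|}$. This map has level $0$. After a swap of two auxiliary tensor factors on the right, (6) equals
$$\sqrt n\,\big\langle\gamma(x_{P_2})\tilde u(x_{P_1})\otimes x_{P_3},\ \gamma(y_{Q_2})\tilde w(y_{Q_3})\otimes y_{Q_1}\big\rangle .$$
Let $\Pi$ project onto the span of all vectors $\tilde u(x_{P_1})$ and $\gamma(x_{P_2})\tilde u(x_{P_1})$. Apply Proposition 4.4 on this span with levels $(0,j-p)$. It writes $\gamma(x_{P_2})\tilde u(x_{P_1})$ as a combination of vectors
$$\Pi\,U(x_{P'})^*\,V(x_{P_2\setminus P'})\tilde u(x_{P_1}).$$
Here $V\tilde u$ has level $j$. Since $U$ has level $0$, the map $x_{P'}\otimes z\mapsto\Pi U(x_{P'})^*z$ is a contraction. Treat the right side in the same way, with levels $(0,j)$. The resulting terms are of kind (II).

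Every subspace used has dimension $n^{O_k(1)}$. Each of the $2r$ factors contributes at most one logarithm to the mass. ∎

The last lemma prevents the adversary from concentrating the separated factor in a few directions.

**Lemma 5.5.** Let $b\ge1$, and let unit vectors $\alpha_1,\dots,\alpha_T\in\mathbb R^d$ arrive online. One can compute, at time $t$, a unit vector $\phi_t\in\mathbb R^{d+T}$ such that:

1. $\sum_t\phi_t\phi_t^\top\preceq4b\,\mathbb 1$.
2. For every vector-valued linear map $u$ on $\mathbb R^d$, there is a linear map $u'$ with $u'(\phi_t)=u(\alpha_t)$ for all $t$, and $\|\mathbf u'\|^2\le\|\mathbf u\|^2+b^{-1}\sum_t\|u(\alpha_t)\|^2$.

*Proof.* Put $\theta=b^{-1/2}$ and $c=\sqrt{1-\theta^2}$. Let $\epsilon_1,\dots,\epsilon_T$ be the added basis vectors. Let $\Theta_t$ be the rotation of the plane spanned by $\alpha_t,\epsilon_t$ that sends $\alpha_t$ to $c\alpha_t+\theta\epsilon_t$. Define
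$$G_t=\Theta_t\cdots\Theta_1,\qquad \phi_t=G_{t-1}^\top\alpha_t .$$
Only $\Theta_t$ moves $\epsilon_t$, so $G_T^\top\epsilon_t=\theta\phi_t+c\epsilon_t$. Thus $\phi_t=\theta^{-1}(G_T^\top-c\mathbb 1)\epsilon_t$, which proves part 1.

Extend $u$ by $u(\epsilon_t)=\theta^{-1}(1-c)\,u(\alpha_t)$. Then $u(\Theta_sz)=u(z)$ whenever $z\perp\epsilon_s$. Applying this for $s=t,\dots,T$ gives
$$u(G_T\phi_t)=u(\Theta_T\cdots\Theta_t\alpha_t)=u(\alpha_t).$$
Take $u'=u\circ G_T$. The norm bound follows from $1-c\le\theta^2$. ∎

**The bettors.** Put $b=T/n^j$. Carry out the following construction for every $S\subseteq[2k]$ with $|S^c|$ even and at most $r$.

Let $\phi_t$ be given by Lemma 5.5 for $\alpha_t=v_{t,S}$. Let $x_t$ be the tuple $(v_{t,i})_{i\notin S}$, padded to length $r$ with an even number of copies of $e_1$. Padding does not change the Majorana product.

For each scale $0\le l<\lceil\log_2T\rceil$, cut the rounds into consecutive blocks of length $2^l$, the last possibly shorter. Pair the first block with the second, the third with the fourth, and so on. If $t$ is in the later block of a pair, let $I(t)$ be the earlier block. Otherwise let $I(t)=\emptyset$. Every pair $s<t$ satisfies $s\in I(t)$ at exactly one scale.

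For every scale and all $P,Q\subseteq[r]$, use the two bettors
$$A_t=\zeta_t\,(e_{\mathrm{block}(t)}\otimes\phi_t\otimes x_{t,P})\,x_{t,P^c}^\top,\qquad \eta=b^{-1/2},\tag{7}$$
$$A_t=\zeta_t\,x_{t,Q}x_{t,Q^c}^\top\otimes\sum_{s\in I(t)}\bar h_s\langle\phi_s,\phi_t\rangle\,x_{s,P}x_{s,P^c}^\top,\qquad \eta=\sqrt n/b.\tag{8}$$
Both matrices are known before $g_t$.

**Step 1: a bound from (7).** For every scale, every $P$ and every map $w$ of level $j$,
$$\sum_{\text{blocks }I}\Big\|\sum_{s\in I}h_s\,\phi_s\otimes x_{s,P}\otimes w(x_{s,P^c})\Big\|^2\le T\Omega^2.\tag{9}$$
Indeed, the left side is $\|\sum_sg_sA_s\mathbf w\|^2$. Test this vector against any $\mathbf u$ with $\|\mathbf u\|^2=n^j$. We have $\sum_s\|A_s\mathbf w\|^2\le T$, and Lemma 5.5 gives
$$\sum_s\|A_s^*\mathbf u\|^2\le\sum_s\|\phi_s^\top\mathbf u\|^2\le4bn^j=4T.$$
So (3) yields $\|\sum_sg_sA_s\mathbf w\|\le\sqrt T(\omega+2)$, proving (9). Conjugating $w$ entrywise shows that (9) also holds with $\bar h_s$ in place of $h_s$.

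**Step 2: Cauchy–Schwarz.** Take a term from Lemma 5.3. The map $u'$ of Lemma 5.5 has $\|\mathbf u'\|^2\le n^j+T/b=2n^j$. Hence
$$\Big|\sum_th_t\langle u(v_{t,S}),\gamma(x_t)\psi\rangle\Big|^2\le2n^j\Big\|\sum_th_t\,\phi_t\otimes\gamma(x_t)\psi\Big\|^2\le2n^j\Big(T+2\sum_l|Y_l|\Big),\tag{10}$$
where, at scale $l$,
$$Y_l=\sum_t\sum_{s\in I(t)}\bar h_sh_t\langle\phi_s,\phi_t\rangle\,\langle\gamma(x_s)\psi,\gamma(x_t)\psi\rangle .$$
Expand the last inner product by Lemma 5.4. We show that each term, without its coefficient, contributes at most $3\sqrt n\,T\Omega^2$ to $|Y_l|$.

**Step 3: terms of kind (II).** The contribution is $\sqrt n$ times the sum, over paired blocks $(I,I')$, of
$$\Big\langle\sum_{s\in I}h_s\phi_s\otimes x_{s,P}\otimes u(x_{s,P^c}),\ (\mathbb 1\otimes Z)\sum_{t\in I'}h_t\phi_t\otimes x_{t,Q}\otimes w(x_{t,Q^c})\Big\rangle .$$
Cauchy–Schwarz and (9) bound it by $\sqrt n\,T\Omega^2$.

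**Step 4: terms of kind (I).** The maps $\hat u(y\otimes x)=U(y)u(x)$ and $\hat w(y\otimes x)=V(y)w(x)$ both have level $j+1$. With $A_t$ as in (8), the contribution is $\langle\hat{\mathbf u},\sum_tg_tA_t\hat{\mathbf w}\rangle$.

Put $m_I=\sum_{s\in I}\bar h_s\phi_s\otimes x_{s,P}\otimes w(x_{s,P^c})$. The operator $V(x_{t,Q^c})$ is a contraction that does not depend on $s$. Therefore
$$\sum_t\|A_t\hat{\mathbf w}\|^2\le\sum_t\|\phi_t^\top m_{I(t)}\|^2\le4b\sum_I\|m_I\|^2\le4bT\Omega^2 .$$
The last inequality is (9), which applies because $w$ has level $1\le j$. The same argument with $U,u,P^c$ in place of $V,w,P$ gives $\sum_t\|A_t^*\hat{\mathbf u}\|^2\le4bT\Omega^2$.

Now (3), with $a=n^{j+1}$ and $a'=4bT\Omega^2$, bounds the contribution by
$$\omega\sqrt n\,T+2\sqrt n\,T\Omega^2\le3\sqrt n\,T\Omega^2 .$$

**Conclusion.** We have $|Y_l|\le C_k\sqrt n\,T\Omega^2\ln^{2r}n$. Since $n^j\sqrt n=n^{k/2}$, inequality (10) proves (4) with
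$$\Lambda=C_k(\ln n)^{k+1}\sqrt{\ln T}.$$
There are $O_k(\ln T)$ bettors, each with $\ln d=O_k(\ln nT)$. The last term of (5) is thus $O_k(R_0\ln^{k+7/2}(nT))$. As $k+7/2\le2k+1$ for $k\ge3$, Proposition 5.1 follows. ∎

### 5.4 From monomials to effects and convex losses

*Proof of Theorem 2.1.* Write $E_t=c_{t,0}\mathbb 1+\sum_{i\ge1}c_{t,i}O_{t,i}$. Let $y_{t,i}$ be the answer that the strategy of Proposition 5.1 would give if its next monomial were $O_{t,i}$. Put
$$\hat y_t=c_{t,0}+\sum_{i\ge1}c_{t,i}y_{t,i},$$
and predict the point $\hat p_t\in[0,1]$ nearest to $\hat y_t$.

We handle this clipping by a standard reduction (compare [CO18]). Let $a_t$ be the subgradient at $\hat p_t$. Set $g_t=-a_t/L$ if $a_t(\hat p_t-\hat y_t)\le0$, and $g_t=0$ otherwise. For every $z\in[0,1]$,
$$\ell_t(\hat p_t)-\ell_t(z)\le a_t(\hat p_t-z)\le Lg_t(z-\hat y_t).$$
In the first case this is immediate. In the second, either $\hat p_t=1$ and $a_t<0$, or $\hat p_t=0$ and $a_t>0$, so the middle term is nonpositive. Summing over $t$,
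$$R_T/L\le\Big\|\sum_tg_t(E_t-c_{t,0}\mathbb 1)\Big\|-\sum_tg_t(\hat y_t-c_{t,0}).\tag{11}$$

To update, let $\lambda_t=\sum_{i\ge1}|c_{t,i}|$ and draw $i$ with probability $|c_{t,i}|/\lambda_t$. Give the monomial strategy
$$\tilde O_t=O_{t,i},\qquad \tilde g_t=g_t\operatorname{sgn}(c_{t,i})\lambda_t/\lambda,$$
and write $\tilde y_t=y_{t,i}$. If $\lambda_t=0$, give it any monomial with gain zero. Conditionally on everything before the draw,
$$\lambda\,\mathbb E[\tilde g_t\tilde O_t]=g_t(E_t-c_{t,0}\mathbb 1),\qquad \lambda\,\mathbb E[\tilde g_t\tilde y_t]=g_t(\hat y_t-c_{t,0}).$$
By (11) and Fact 3.3 in dimension $2^{n/2}$,
$$\frac{\mathbb ER_T}{L\lambda}\le\mathbb E\Big[\Big\|\sum_t\tilde g_t\tilde O_t\Big\|-\sum_t\tilde g_t\tilde y_t\Big]+O(\sqrt{nT}).$$
Proposition 5.1 completes the proof, since $k\ge2$. With one monomial per effect, the draw is deterministic. ∎

*Proof of Corollary 2.4.* Run the learner on the samples with the squared loss, which is $2$-Lipschitz on $[0,1]$. Output its prediction rule from a uniformly random round. The rule at round $t$ is independent of sample $t$, so its expected excess loss over $\rho$, averaged over $t$, is at most $\mathbb ER_T/T$. The outcome has conditional mean $\operatorname{tr}E\rho$, so this excess loss is the stated mean squared error. ∎

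*Proof of Corollary 2.5.* Output the right side of Proposition 5.1. Each $y_t$ is determined before $g_t$, so $\mathbb E[g_ty_t]=0$. ∎

## 6 Lower bounds

Put $N=n/2$ and $Z_i=\mathrm i\gamma_{2i-1}\gamma_{2i}$. These operators commute, and every $\xi\in\{\pm1\}^N$ occurs as their joint eigenvalue.

*Proof of Proposition 2.2.* Part 1 is the argument of [BL26, Appendix B], which we recall. Present each effect $(\mathbb 1+Z_i)/2$ about $T/N$ times, with the absolute loss against fresh uniform bits. Every prediction in $[0,1]$ has expected loss $1/2$. The eigenstate that follows the majority label for each $i$ saves $\Omega(N\sqrt{T/N})$ in expectation.

For part 2, assume without loss of generality that $\delta<1$, and suppose such a learner exists. Take $T_0=\lceil N^{k/2-\delta/2}\rceil$ samples $(S_i,\beta_i)$. Put
$$M=\lfloor T/T_0\rfloor,\qquad \varepsilon=\frac1{30\sqrt M}.$$
For each $i$ in turn, present the effect $(\mathbb 1+\prod_{a\in S_i}Z_a)/2$ for $M$ rounds. In each of these rounds, draw a fresh sign $\sigma_t$ of mean $2\varepsilon\beta_i$, and use the loss
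$$\ell_t(p)=\tfrac12\big(1-\sigma_t(2p-1)\big).$$
Any remaining rounds have zero loss. Let $i(t)$ be the sample used in round $t$, and define
$$X=\frac1{MT_0}\sum_{t\le MT_0}(2\hat p_t-1)\,\beta_{i(t)}\in[-1,1].$$
The distinguisher accepts with probability $(1+X)/2$.

*Null case.* The learner's only information about $\beta_i$ is at most $M$ of the signs $\sigma_t$. The relative entropy between the two possible laws of one sign is at most $16\varepsilon^2$. By Pinsker's inequality, $\mathbb EX\le\sqrt{8M\varepsilon^2}<0.1$.

*Planted case.* The eigenstate for $\xi$ has expected loss $\frac12-0.8\,\varepsilon$ per round. The learner has average expected loss $\frac12-\varepsilon\,\mathbb EX$. Hence
$$\mathbb EX\ge0.8-\frac{\mathbb ER_T}{\varepsilon MT_0}=0.8-O\Big(\sqrt{n^{k/2-\delta}/T_0}\Big)=0.8-o(1).$$

The distinguisher runs in polynomial time and has advantage at least $0.35-o(1)$. This contradicts the hypothesis. ∎
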